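# Scheduling Soft Real-Time Applications with General Workloads: An Efficiency Ratio of $1-O(\sqrt{\rho/m})$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A system with $m$ identical cores serves soft real-time users. Each user releases one random task per period and needs a given fraction of its tasks to finish within the period. Du and de Veciana proved that greedy largest-deficit-first scheduling has efficiency ratio at least $1-\mu_{\max}/\delta$ for workloads that are new better than used in expectation. Here $\mu_{\max}$ is the largest mean workload and $\delta$ is the common period. That guarantee does not improve with $m$. We give a non-clairvoyant policy with efficiency ratio $1-O(\sqrt{\rho/m})$, where $\rho\le\min\{1,\mu_{\max}/\delta\}$, for independent workloads with arbitrary distributions. The policy knows the distributions and uses free preemption and migration. The implied constant is absolute, so the policy is near-optimal on many cores however tight the deadlines are. Its guarantee exceeds the earlier one whenever $m\rho$ is above an absolute constant. The proof uses a new outer bound on the feasibility region, whose worst-case relative gap we show to be of order exactly $\sqrt{\rho/m}$.

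**Keywords:** soft real-time applications, non-clairvoyant scheduling, feasibility region, efficiency ratio, general workloads, backfilling.

## 1. Introduction

Shared computing platforms increasingly host work that is worthless once it is late, such as baseband processing and interactive video. These Soft Real-Time (SRT) applications accept some missed deadlines, and their Quality of Service (QoS) is the long-run fraction of tasks that finish on time. One expects a large pool of cores to serve them efficiently, since workload fluctuations should average out.

Du and de Veciana [1] study this setting with $m$ cores and a period of length $\delta$. They measure a policy by its efficiency ratio, the fraction of the feasible QoS region that it attains. Their main theorem concerns Largest Deficit First (LDF) priorities with greedy scheduling. For workloads that are New Better than Used in Expectation (NBUE), the ratio is at least
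$$\gamma_1=1-\mu_{\max}/\delta .$$
This bound shows no gain from pooling, and it is empty when $\mu_{\max}\ge\delta$. Their second bound, $\gamma_2=1-\mu_{\max}/(m\delta)$, does improve with $m$, but it requires deterministic workloads. Three questions remain:

- Which QoS requirements are feasible when workloads are not NBUE, or deadlines are tight?
- Does a tractable policy become optimal as $m$ grows, uniformly over workload distributions?
- How do the number of cores and the length of the period jointly determine the loss?

***Related Work.*** Deficit-based scheduling for timely completions goes back to Hou, Borkar and Kumar [2], who treat one resource with geometric workloads. The companion paper [3] to [1] studies LDF for abstract payoffs. Max-weight scheduling [4] attains the whole feasibility region, but here it requires solving a dynamic program with exponentially many states. We know of no improvement of $\gamma_1$ by a tractable policy that holds uniformly over NBUE workloads.

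On one core, a single period is a stochastic knapsack problem [5]. Time-indexed linear programs give constant-factor approximations that allow cancellation or preemption [6, 7]. Our outer bound belongs to this family of relaxations.

Policies obtained by imposing capacity only in expectation are asymptotically optimal for deadline-constrained networks [8]. For finite-horizon restless bandits with $N$ arms they lose $O(1/\sqrt N)$ per arm [9, 10], and faster rates are known under further conditions [10, 11]. The constants in these results depend on the horizon or on the model. Our bound is multiplicative and does not depend on the number of users or of time slots. It depends on the distributions only through $\rho$.

Keeping random service intervals within a capacity $m$ is a reusable-resource problem. Feng, Niazadeh and Saberi [12] lose $O(\sqrt{\log m/m})$ by independent thinning, and Aminian, Niazadeh and Nuti [13] remove the logarithm. Lemma 4.7(b) below is the thinning argument of [12]. For Lemma 4.7(a) we need a loss that decays quickly with the spare capacity, for tasks with two dependent intervals, so we give a direct proof. Comparing a running count with its forecast plus an allowance is an idea from contention resolution, see [14]. We also borrow ironing from Myerson [15] and backfilling from batch schedulers [16].

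***Our Contributions.*** Let $W_i$ be the workload of user $i$, and put
$$\rho=\max_i \mathrm E[\min(W_i,\delta)]/\delta\ \le\ \min\{1,\mu_{\max}/\delta\}.$$
All our results assume independent workloads with known distributions, identical cores, and free preemption and migration.

First, we give an outer bound $R_{\mathrm B}$ on the feasibility region that needs no NBUE assumption. Each of its points is realized, with capacity respected in expectation, by plans that interrupt a task at most once.

Second, we turn these plans into a policy with efficiency ratio at least
$$1-(14+C\rho)\sqrt{\rho/m},$$
where $C$ is an absolute constant. A simpler variant has the explicit guarantee $1-(14+2\sqrt{\rho\ln m})\sqrt{\rho/m}$.

Third, we show that no policy can have a loss of smaller order relative to $R_{\mathrm B}$, even for NBUE workloads. We also obtain the ratio $1-\rho-O(1/\sqrt m)$ for random workloads with different, commensurable periods, a case for which [1] gives no bound.

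The gain over $\gamma_1$ occurs when $m\rho$ is large. For NBUE workloads with small $m\rho$, the bound $\gamma_1$ is still better, as is $\gamma_2$ for deterministic workloads. The greedy policy of [1] also needs neither preemption nor the distributions.

***Paper Organization.*** Section 2 gives the model and Section 3 the outer bound. Section 4 defines the policy and proves the main theorem. Section 5 treats different periods, and Section 6 concludes. Three proofs are deferred to the Appendix.

## 2. System Model

We use the model of [1] without the NBUE assumption.

### 2.1. Soft Real-Time User Model

There are $n$ users. Each releases one task at the start of every period of length $\delta$, and a task that is unfinished when the period ends is lost. The workloads of user $i$ are copies of a positive random variable $W_i$ with mean $\mu_i\le\infty$. Workloads are independent across users and periods. User $i$ requires a long-run completion rate $q_i\in[0,1]$.

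A workload $W$ with finite mean is NBUE if $\mathrm E[W-b\mid W>b]\le\mathrm E[W]$ for all $b>0$. We use this notion only for comparison with [1].

### 2.2. Computing Infrastructure

There are $m$ unit-speed cores. At any instant a core serves at most one task, and a task uses at most one core. Preemption and migration are free. Policies may be randomized and may use the workload distributions. They are *non-clairvoyant*: they learn about a workload only by observing whether the task has finished.

### 2.3. SRT QoS Feasibility

Let $Y_i(t)$ indicate that the task of user $i$ finishes in period $t$. The deficits evolve as
$$X_i(t+1)=[X_i(t)+q_i-Y_i(t+1)]^+ .$$
We keep the conventions of [1]: requirements are rational, and policies make $\mathbf X(t)$ an irreducible Markov chain. A policy $\eta$ *fulfills* $\mathbf q$ if this chain is positive recurrent. Let $F_\eta$ be the set of vectors that $\eta$ fulfills, and let $F=\bigcup_\eta F_\eta$. The *efficiency ratio* of $\eta$ is
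$$\gamma_\eta=\sup\{\gamma:\gamma F\subseteq F_\eta\}.$$

From now on we rescale time so that $\delta=1$, unless $\delta$ appears explicitly. Time within a period is denoted by $\tau$, and $|\cdot|$ applied to a set of times is Lebesgue measure.

## 3. Outer Bound for the System Feasibility Region and Service Plans

### 3.1. Outer Bound for the System Feasibility Region $F$

A *budget* for user $i$ is a random variable $B_i\in[0,1]$ independent of $W_i$. It is the amount of service offered to the task before it is abandoned.

**Definition 3.1.** Budgets $B_1,\dots,B_n$ are **admissible** if
$$G(\tau):=\sum_i\mathrm E\big[\min\big(W_i,(B_i-1+\tau)^+\big)\big]\le m\tau\qquad\text{for all }\tau\in[0,1].\tag{1}$$
Let $R_{\mathrm B}$ be the set of $\mathbf q\in\mathbb R^n_+$ for which some admissible budgets satisfy $q_i\le\Pr(W_i\le B_i)$ for all $i$.

**Theorem 3.2.** *For arbitrary workload distributions, $F\subseteq R_{\mathrm B}$.*

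The idea is that only $1-\tau$ units of a budget can be delivered after time $\tau$. The rest must be offered before $\tau$, when the total capacity is $m\tau$.

*Proof.* Let a policy fulfill $\mathbf q$, and consider a period in the stationary regime. We have $X_i(T)\ge X_i(0)+Tq_i-\sum_{t\le T}Y_i(t)$. Applying the ergodic theorem along the returns to a fixed state gives $q_i\le\mathrm E[Y_i]$.

Fix the deficits, the policy's random choices, and all workloads other than $W_i$. Let $H_i\subseteq[0,1]$ be the set of times at which task $i$ would be served if it never finished. (Where this leaves the policy undefined, let it idle.) The set $H_i$ is independent of $W_i$.

By non-clairvoyance, the actual schedule agrees with this hypothetical one until task $i$ finishes. Hence $Y_i=1$ exactly when $W_i\le B_i:=|H_i|$. The service received by time $\tau$ is
$$\min(W_i,|H_i\cap[0,\tau]|)\ \ge\ \min\big(W_i,(B_i-1+\tau)^+\big).$$
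The total service by time $\tau$ is at most $m\tau$. Summing over $i$ and taking expectations gives (1). ∎

For an NBUE workload, $\mu_i\le\mathrm E[\min(W_i,b)]+\mu_i\Pr(W_i>b)$. Thus (1) at $\tau=1$ implies $\sum_iq_i\mu_i\le m$. In that case $R_{\mathrm B}$ lies inside the outer bound of [1].

### 3.2. Plans with One Interruption

A *plan* is a set $P=[\tau_1,\tau_2)\cup[\tau_3,1)$ with $0\le\tau_1\le\tau_2\le\tau_3\le1$. A task $i$ that follows a plan $P_i$ occupies a core during
$$I_i=\{\tau\in P_i:\ |P_i\cap[0,\tau]|<W_i\},$$
and it finishes exactly when $W_i\le|P_i|$.

**Lemma 3.3.** *For any admissible budgets there are random plans $P_i$, independent of the workloads, such that $|P_i|$ has the law of $B_i$ and*
$$\sum_i\Pr(\tau\in I_i)\le m\qquad\text{for all }\tau\in[0,1).\tag{2}$$

This is an analogue, for random workloads, of McNaughton's wrap-around rule [17]. It matters because a task will have to compete for a core only twice. The proof is in Appendix 7.1.

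## 4. Plan-and-Backfill Policies

Independently drawn plans respect capacity only on average. Discarding tasks to create a safety margin would cost a fraction of order at least $1/\sqrt m$. We instead release a random subset of the tasks from their plans and serve them on whatever cores are idle.

**Definition 4.1.** The **Plan-and-Backfill (PB)** scheduler takes admissible budgets and a parameter $\kappa>0$. Each task $j$ draws a plan $P_j$ as in Lemma 3.3 and three uniform marks $u_j,v_j,\omega_j\in[0,1]$. All draws are independent.

1. If $u_j\ge\kappa$, the task is *reserved*. It follows its plan unless the guard of Definition 4.2 drops it. A dropped task receives no further service.
2. If $u_j<\kappa$, the task is *floating*. It is eligible until it finishes or has received $\min(|P_j|,u_j/\kappa)$ units of service.
3. At each instant, the cores not used by reserved tasks serve the eligible floating tasks with the largest marks $u_j$.

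If $\kappa\ge1$, all tasks float and no guard is needed. Otherwise put $\sigma=\kappa m$.

The *segments* of a reserved task $j$ are the nonempty intersections of $I_j$ with the two intervals of $P_j$. They are defined whether or not the task is dropped. A segment that starts at time $\alpha$ has *key* $(\alpha,\omega_j)$. Keys are ordered lexicographically, and a smaller key is called older. The *headroom* of a key $z$ at time $\tau$ is the deterministic quantity
$$x(z,\tau)=m-\mathrm E\big[\#\{\text{segments that contain }\tau\text{ and have key less than }z\}\big].$$
By (2), $\sigma\le x(z,\tau)\le m$. For $g\ge0$ let
$$M_g=2^{-g}m,\qquad \sigma_g=2^{-g/4}\sigma/13,\qquad S_g=\sum_{h<g}\sigma_h<\sigma/2 .$$
The *level* of $z$ at time $\tau$ is the least $g\ge0$ with $x(z,\tau)\ge M_{g+1}$. Levels are nondecreasing in the key. Once a segment has started, its headroom is nondecreasing and right-continuous in $\tau$, so it changes level finitely often.

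**Definition 4.2.** Whenever a segment of an undropped task starts, ends or changes level, the **guard** scans the current segments of undropped tasks from oldest to youngest. Let $K_g$ be the number of segments of level below $g$ kept in this scan, and let
$$e_g=K_g-(m-M_g)-S_g .$$
A task $j$ whose segment has level $g$ is dropped if

- **(G1)** $m$ segments have already been kept in this scan, or
- **(G2)** $v_jM_{g+1}<e_g$.

The **simple guard** applies (G1) only.

Both guards are non-clairvoyant, and (G1) enforces the capacity.

**Definition 4.3.** In each period the **Max-Weight policy MW+PB** chooses admissible budgets that maximize $\sum_iX_i\Pr(W_i\le B_i)$, and then runs PB.

The maximum is attained, because the admissible budget laws form a weakly compact set on which the objective is upper semicontinuous.

Suppose that, before rescaling, $\delta$ and the workloads are integers. Rounding budgets down then changes no completion probability and preserves (1), which only needs to be checked at integer times. So the budgets come from a linear program with $O(n\delta)$ variables. The plans come from one with $O(n\delta^3)$ variables, see Appendix 7.1.

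### 4.1. Inner Bound for the Feasibility Region of MW+PB

The usual max-weight argument [4] reduces the analysis to a single period.

**Lemma 4.4.** *Suppose that, for all admissible budgets, PB finishes each task $i$ with probability at least $\gamma\Pr(W_i\le B_i)$. Then $\gamma'R_{\mathrm B}\subseteq F_{\mathrm{MW+PB}}$ for $0\le\gamma'<\gamma$.*

*Proof.* Let $\mathbf q=\gamma'\mathbf r$ with $\mathbf r\in R_{\mathrm B}$. The choice of budgets gives $\sum_iX_i\,\mathrm E[Y_i\mid\mathbf X]\ge\gamma\langle\mathbf X,\mathbf r\rangle$. The one-period drift of $\sum_iX_i^2$ is therefore at most
$$n-2(\gamma-\gamma')\langle\mathbf X,\mathbf r\rangle .$$
Coordinates with $r_i=0$ never increase, and a bounded set contains finitely many states because $\mathbf q$ is rational. So the drift is at most $-1$ outside a finite set, and Foster's criterion gives positive recurrence. ∎

### 4.2. Performance Analysis of MW+PB

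Our main result is the following.

**Theorem 4.5.** *There is an absolute constant $C$ such that the following holds in the model of Section 2, for all $m$, $n$ and all workload distributions.*

*(a) With $\kappa=\sqrt{8/(\rho m)}$, the efficiency ratio of MW+PB is at least*
$$\gamma_3=1-(14+C\rho)\sqrt{\rho/m}.$$

*(b) With the simple guard and $\kappa=\sqrt{(8/\rho+\ln m)/m}$, it is at least*
$$\gamma_4=1-\big(14+2\sqrt{\rho\ln m}\big)\sqrt{\rho/m}.$$

*Both bounds also hold with $R_{\mathrm B}$ in place of $F$ in the definition of the ratio.*

Two losses are balanced here. A fraction $\kappa$ of the tasks float, and a floating task of length $w$ is cut short with probability about $w$. This costs about $\kappa\rho$. The total work may also exceed the capacity. The random limits $u_j/\kappa$ create spare capacity of at least about $\kappa$ times the variance of the total work, so the expected excess is $O(1/\kappa)$ whatever that variance is. This costs about $1/(\kappa m)$.

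The next two lemmas treat floating and reserved tasks in turn.

**Lemma 4.6.** *Given $P_i$ and $W_i=w\le|P_i|$, the probability that task $i$ floats and does not finish is at most*
$$2\kappa w+2\sqrt{w/m}+\frac{16}{\kappa m}.$$

*Proof.* All sums are over $j\ne i$. Let $k=\min(\kappa,1)$, $L_j=|I_j|=\min(W_j,|P_j|)$ and $V=\sum_j\mathrm E[L_j]$. By (2), $V\le m$. For $0<u<k$ define
$$A(\tau)=\sum_j\mathbf 1\{u_j\ge\kappa,\ \tau\in I_j\},\qquad Z=\Big(\int_0^1(A-\mathrm EA)^2\,d\tau\Big)^{1/2},$$
$$T_u=\sum_j\mathbf 1\{u_j>u\}\min(L_j,u_j/\kappa).$$
These quantities are independent of task $i$. The variable $A(\tau)$ is a sum of independent indicators with mean at most $(1-k)m$, so $\mathrm E[Z]\le\sqrt m$. Also $\int_0^1\mathrm EA\,d\tau=(1-k)V$.

*A necessary condition for failure.* Suppose that $u_i=u\in[\kappa w,k)$ and that task $i$ does not finish. It is then eligible throughout the period, and it runs on a set $H$ with $|H|<w$. At each $\tau\notin H$, every core serves a reserved task or a floating task with a larger mark. The number of cores of the second kind is at least
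$$m-A(\tau)\ \ge\ c(\tau):=km+\mathrm EA(\tau)-A(\tau).$$
Floating tasks with marks above $u$ receive at most $T_u-\int_0^1A$ units of service in total. Hence $T_u-\int_0^1A\ge\int_0^1c-\int_Hc$. By Cauchy–Schwarz, $\int_Hc\le\kappa mw+\sqrt w\,Z$. Therefore
$$T_u\ \ge\ km+(1-k)V-\kappa mw-\sqrt w\,Z.\tag{3}$$

*Moments of $T_u$.* Let $h(a)=\min(1,\kappa a)$ and $s=\sum_j\mathrm E\int_0^{L_j}h(a)\,da$. Then
$$\mathrm E[T_u]=\sum_j\mathrm E\int_0^{L_j}\big(1-\max(u,h(a))\big)\,da\ \le\ V-\max(uV,s).\tag{4}$$
Since $a(1-h(a))\le h(a)/\kappa$ for all $a\ge0$,
$$\operatorname{Var}T_u\le\sum_j\mathrm E\big[\min(L_j,u_j/\kappa)^2\big]=\sum_j\mathrm E\int_0^{L_j}2a(1-h(a))\,da\le\frac{2s}{\kappa}.\tag{5}$$

*Conclusion.* As $u<k$ and $V\le m$, we have $k(m-V)+\max(uV,s)\ge\max(um,s)$. So (3) and (4) give
$$T_u-\mathrm E[T_u]\ \ge\ \max(um,s)-\kappa mw-\sqrt w\,Z .$$
It follows that, if task $i$ floats and fails, at least one of two events occurs at $u=u_i$:
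$$u\le2\kappa w+2\sqrt w\,Z/m,\qquad\text{or}\qquad u<k\ \text{ and }\ T_u-\mathrm E[T_u]\ge\tfrac12\max(um,s).$$
The first event includes the case $u_i<\kappa w$, and its probability is at most $2\kappa w+2\sqrt{w/m}$. If $s=0$, the second event has probability zero by (5). Otherwise Chebyshev's inequality and (5) bound its probability by
$$\int_0^\infty\frac{8s}{\kappa\max(um,s)^2}\,du=\frac{16}{\kappa m}.\qquad∎$$

**Lemma 4.7.** *Let $1/m\le\kappa<1$. Condition on $P_i$, on $W_i$ and on task $i$ being reserved, and fix one of its segments. The probability that the task is dropped during this segment is at most*

*(a) $C_1/(\kappa^3m^2)$ under the guard, where $C_1$ is an absolute constant;*

*(b) $e^{-\kappa^2m/2}$ under the simple guard.*

A segment is affected only by older segments, of which at most $m$ are expected to be present when it starts. Rule (G2) makes each level absorb the excess of the levels before it. The proof is in Appendix 7.2.

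*Proof of Theorem 4.5.* Both choices of $\kappa$ satisfy $\kappa m\ge1$. Let $\beta$ be the relevant bound in Lemma 4.7, or $0$ if $\kappa\ge1$. For every $b\le1$ with $\Pr(W_i\le b)>0$,
$$\mathrm E[W_i\mid W_i\le b]\le\mathrm E[\min(W_i,1)]\le\rho.\tag{6}$$
A reserved task has at most two segments, and it finishes if $W_i\le|P_i|$ and it is not dropped. We average Lemmas 4.6 and 4.7 over the event $\{W_i\le|P_i|\}$, using (6) and Jensen's inequality. Task $i$ then finishes with probability at least $(1-\epsilon)\Pr(W_i\le B_i)$, where
$$\epsilon=2\kappa\rho+2\sqrt{\rho/m}+\frac{16}{\kappa m}+2\beta .$$

In case (a), the first three terms sum to $(8\sqrt2+2)\sqrt{\rho/m}<13.4\sqrt{\rho/m}$. Moreover $2\beta\le2C_1(\rho/8)^{3/2}/\sqrt m$, which has the form $C\rho\sqrt{\rho/m}$.

In case (b), the first three terms sum to at most $(13.4+2\sqrt{\rho\ln m})\sqrt{\rho/m}$. Moreover $2\beta\le2e^{-4/\rho}/\sqrt m\le2e^{-4}\sqrt{\rho/m}$, because $\rho\le1$.

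Lemma 4.4 and Theorem 3.2 complete the proof. ∎

Since $\rho\le\mu_{\max}/\delta$, we have $\gamma_3>\gamma_1$ whenever $m\rho>(14+C\rho)^2$. For NBUE workloads, choosing the better of the two policies reduces the loss in the main theorem of [1] from $\mu_{\max}/\delta$ to
$$\min\Big\{\frac{\mu_{\max}}{\delta},\ (14+C)\sqrt{\frac{\min(\mu_{\max},\delta)}{m\delta}}\Big\}.$$

A change of policy is necessary for this gain. The tightness example of [1] has NBUE workloads, and on it the ratio of LDF with greedy scheduling is at most $m/(2m-1)$.

Without NBUE that ratio can be arbitrarily small, as a variant of the two-point example in [1] shows. Fix $w\in(0,1]$, let $n$ be a large multiple of $m$, and let each workload be $m/n$ or $w$ with equal probability. Offering $m/n$ to every task fulfills any common requirement below $1/2$. Greedy scheduling starts at most $m\lceil1/w\rceil$ long tasks, and hence at most $2m\lceil1/w\rceil$ tasks in expectation. Its ratio tends to zero as $n$ grows, although $\rho\le w$.

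The next theorem shows that the order $\sqrt{\rho/m}$ is sharp for the gap between $R_{\mathrm B}$ and $F$.

**Theorem 4.8.** *For all integers $m\ge1$ and $n\ge2m$, there is a system with NBUE workloads and $\rho=m/n$ such that $(1,\dots,1)\in R_{\mathrm B}$, while every $\mathbf q\in F$ satisfies*
$$\frac1n\sum_iq_i\le1-\frac1{14}\sqrt{\rho/m}.$$

The proof is in Appendix 7.3. The theorem limits what any policy can attain relative to $R_{\mathrm B}$. It does not exclude better efficiency ratios proved through a different outer bound.

## 5. Generalization to Different Periods

Suppose that user $i$ has period $\delta_i$ and that the periods have a common multiple $\Delta$. As in [1], deficits are updated once per super period of length $\Delta$, in which user $i$ requires $q_i\Delta/\delta_i$ completions. Let $\rho=\max_i\mathrm E[\min(W_i,\delta_i)]/\delta_i$.

**Corollary 5.1.** *In this setting, for arbitrary independent workloads, the policy constructed below has efficiency ratio at least $1-\rho-(1+C_1)/\sqrt m$.*

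*Proof.* The claim is empty for $m=1$, so let $m\ge2$. Apply the proof of Theorem 3.2 to a uniformly chosen task of user $i$ in a stationary super period. For feasible $\mathbf q$ this gives budgets $B_i\in[0,\delta_i]$ with $q_i\le\Pr(W_i\le B_i)$ and
$$\sum_i\mathrm E[\min(W_i,B_i)]/\delta_i\le m.\tag{7}$$

In each super period, choose budget laws that maximize $\sum_iX_i\Pr(W_i\le B_i)/\delta_i$ subject to (7). Each task independently draws a budget and a uniform start time in its own period. Its plan runs from that time until the budget or the period ends.

Under these plans, user $i$ occupies a core at any given time with probability at most $\mathrm E[\min(W_i,B_i)]/\delta_i$. So (2) holds throughout the super period. By the analogue of (6), a plan is long enough for its task with probability
$$\mathrm E\big[(1-W_i/\delta_i)\mathbf 1\{W_i\le B_i\}\big]\ge(1-\rho)\Pr(W_i\le B_i).$$

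Take $\kappa=1/\sqrt m$, discard the floating tasks, and run the guard. The proof of Lemma 4.7 uses only (2), the independence of the tasks, and the disjointness of each task's segments. So a task is discarded or dropped with conditional probability at most $(1+C_1)/\sqrt m$. The drift argument of Lemma 4.4, applied to super periods, gives the result. ∎

## 6. Conclusion

When workload distributions are known and preemption is free, SRT users with a common period can be served near-optimally without any assumption on the shape of those distributions. The loss is $O(\sqrt{\rho/m})$, so either many cores or a long period suffices. This order is also the exact worst-case gap of our outer bound. We have not optimized the constants, and $C$ is large. It remains open whether a comparably simple policy improves on $\gamma_1$ for NBUE workloads when $m\rho$ is small, and whether the term $\rho$ can be removed from Corollary 5.1.

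## 7. Appendix

### 7.1. Proof of Lemma 3.3

Identify plans with triples $(\tau_1,\tau_2,\tau_3)$. Let $\Pi$ be the set of $n$-tuples of plan laws under which each $|P_i|$ has the law of $B_i$. This set is nonempty, convex and weakly compact. For $\pi\in\Pi$ and a continuous probability density $\lambda$ on $[0,1]$, let
$$\Phi(\pi,\lambda)=\sum_i\mathrm E\int_{I_i}\lambda=\int_0^1\lambda(\tau)\sum_i\Pr(\tau\in I_i)\,d\tau .$$
This function is affine in each argument. It is continuous in $\pi$, since the endpoints of $I_i$ depend continuously on the plan.

Fan's minimax theorem [18] applies to a function that is convex and lower semicontinuous on a compact convex set in one argument, and concave on a convex set in the other. It gives $\min_\pi\sup_\lambda\Phi=\sup_\lambda\min_\pi\Phi$. If this value is at most $m$, a minimizing $\pi$ satisfies (2) almost everywhere, and hence everywhere by right-continuity. So it suffices to find, for each $\lambda$, some $\pi$ with $\Phi(\pi,\lambda)\le m$.

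Let $\Lambda(\tau)=\int_0^\tau\lambda$, and let $\hat\Lambda$ be its least concave majorant on $[0,1]$. The two functions agree at $0$ and $1$. The function $\hat\Lambda$ is Lipschitz, and its derivative $\hat\lambda$ is a nonincreasing probability density.

Given a budget $b$, put $r=1-b$. Let $a\le r\le d$ be the nearest points on either side of $r$ at which $\Lambda=\hat\Lambda$. They are monotone, hence measurable, functions of $r$, and $\hat\Lambda$ is affine on $[a,d]$. Use the plan
$$P(b)=[a,\,a+d-r)\cup[d,1),$$
which has length $b$. We claim that, for $\ell\le b$, the integral of $\lambda$ over the first $\ell$ units of $P(b)$ is at most $\hat\Lambda(r+\ell)-\hat\Lambda(r)$.

If $\ell\le d-r$, this integral is
$$\Lambda(a+\ell)-\Lambda(a)\le\hat\Lambda(a+\ell)-\hat\Lambda(a)=\hat\Lambda(r+\ell)-\hat\Lambda(r).$$
If $\ell>d-r$, the first interval contributes at most $\hat\Lambda(d)-\hat\Lambda(r)$ by the previous case. The second contributes $\Lambda(r+\ell)-\Lambda(d)\le\hat\Lambda(r+\ell)-\hat\Lambda(d)$. This proves the claim.

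Take $P_i=P(B_i)$ and $\ell=\min(W_i,B_i)$, and sum the expectations over $i$. With $G$ as in (1), this gives $\Phi\le\int\hat\lambda\,dG$. Each set $\{\hat\lambda>y\}$ is an initial interval of $[0,1]$, of length $\tau_y$ say. By (1),
$$\int\hat\lambda\,dG=\int_0^\infty G(\tau_y)\,dy\le m\int_0^\infty\tau_y\,dy=m.\qquad∎$$

If $\delta$, the workloads and the budgets are integers, the same proof applies to plans with integer endpoints and densities that are constant on unit slots. In that case $a$ and $d$ are integers. Condition (2) and the prescribed laws of $|P_i|$ then form a feasible linear program in $O(n\delta^3)$ variables.

### 7.2. Proof of Lemma 4.7

Condition also on $\omega_i$, and let $z=(\alpha,\omega_i)$ be the key of the fixed segment. Any older segment that contains a time $\tau\ge\alpha$ also contains $\alpha$. Each task has at most one segment containing $\alpha$.

*Part (b).* A drop requires $m$ other reserved tasks $j$ with $\alpha\in I_j$. Their number is a sum of independent indicators with mean at most $(1-\kappa)m$. By Chernoff's bound, it reaches $m$ with probability at most $e^{m(\kappa+\ln(1-\kappa))}\le e^{-\kappa^2m/2}$.

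*Part (a).* Because of the marks $\omega_j$, no single key carries positive expected mass. The probability integral transform therefore gives the following fact. For any time $\tau$ and any subinterval of $[x(z,\tau),m]$, the expected number of segments that contain $\tau$ and have headroom in that subinterval equals its length.

**Step 1: a uniform deviation bound.** Let $\mathcal G=\{g\ge0:M_g\ge\sigma\}$. For $g\in\mathcal G$ let
$$Q_g=\{z'<z:\ x(z',\alpha)\le M_g\}.$$
Take an interval of keys $J\subseteq Q_g$, a time $\tau\ge\alpha$ and $\theta\in[0,1]$. Let $N(J,\tau,\theta)$ count the segments of tasks $j\ne i$, dropped or not, that contain $\tau$, have key in $J$ and satisfy $v_j\ge\theta$. Put
$$D_g=\sup_{J,\tau,\theta}\big|N(J,\tau,\theta)-\mathrm E[N(J,\tau,\theta)]\big|.$$
This supremum over finitely many real parameters is measurable on the completed probability space. It is independent of $v_i$.

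If task $j\ne i$ has a segment containing $\alpha$ with key in $Q_g$, represent it by the point (key, end time, $v_j$). Different tasks contribute independently, and $N(J,\tau,\theta)$ counts the points in the box $J\times(\tau,\infty)\times[\theta,1]$. The total number $\nu$ of points has mean at most $M_g$. Since $M_g\ge\sigma\ge1$, we get $\mathrm E[\nu^2]\le2M_g^2$.

We use two standard inequalities [19].

- *Symmetrization.* For independent summands, the fourth moment of the supremum of the centered sums is at most $2^4$ times that of the supremum of the uncentered sums with independent random signs.
- *Lévy's inequality.* For independent symmetric vectors in a normed space with partial sums $\Sigma_1,\dots,\Sigma_\nu$, we have $\Pr(\max_l\|\Sigma_l\|>y)\le2\Pr(\|\Sigma_\nu\|>y)$.

Symmetrize and condition on the points. Writing $J$ as a difference of two initial intervals costs a further factor $2^4$. Now sort the points by one coordinate and apply Lévy's inequality, with the supremum norm over the remaining coordinates. Doing this for each of the three coordinates costs $2^3$. What remains is a sum of $\nu$ signs, whose fourth moment is at most $3\nu^2$. Hence
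$$\mathrm E[D_g^4]\le C_0M_g^2,\qquad C_0=3\cdot2^{12}.\tag{8}$$

**Step 2: small deviations prevent a drop.** Suppose that
$$D_g\le\sigma_g+v_iM_{g+2}/3\qquad\text{for all }g\in\mathcal G.\tag{9}$$
Consider a scan at a time $\tau$ in the fixed segment. Let $x=x(z,\tau)$, and let $\ell$ be the level of $z$. Since $M_\ell\ge x\ge\sigma$, all of $0,\dots,\ell$ lie in $\mathcal G$.

For $g\le\ell$, let $J_g$ be the interval of keys below $z$ that have level $g$ at time $\tau$. Such a key $z'$ satisfies $x(z',\alpha)\le x(z',\tau)\le M_g$, so $J_g\subseteq Q_g$. The expected number of segments containing $\tau$ with key in $J_g$ is $M_{g+1}$ if $g<\ell$, and $M_\ell-x$ if $g=\ell$.

We show by induction that
$$e_g\le v_iM_{g+1}/3\qquad\text{for }g\le\ell.\tag{10}$$
We have $e_0=0$. Assume (10) for some $g<\ell$, and put $\theta=e_g^+/M_{g+1}\in[0,1]$. By (G2), every segment kept at level $g$ has $v_j\ge\theta$. Thus
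$$K_{g+1}-K_g\le N(J_g,\tau,\theta)\le(1-\theta)M_{g+1}+D_g=M_{g+1}-e_g^++D_g .$$
It follows that
$$e_{g+1}=e_g+(K_{g+1}-K_g)-M_{g+1}-\sigma_g\le D_g-\sigma_g\le v_iM_{g+2}/3,$$
which proves (10). In particular, (G2) does not drop task $i$.

By (9) and (10), the number of segments kept before task $i$ is examined is at most
$$\begin{aligned}K_\ell+N(J_\ell,\tau,0)&\le\big(m-M_\ell+S_\ell+M_{\ell+1}/3\big)+\big(M_\ell-x+\sigma_\ell+M_{\ell+2}/3\big)\\&<m-x+\sigma/2+M_{\ell+1}/2\ \le\ m .\end{aligned}$$
The last step uses $x\ge\sigma$ and $x\ge M_{\ell+1}$. So (G1) does not drop task $i$ either.

**Step 3: the probability that (9) fails.** The mark $v_i$ is uniform and independent of $D_g$, and $(D_g-\sigma_g)^+\le D_g^4/\sigma_g^3$. By (8), condition (9) fails with probability at most
$$\sum_{g\in\mathcal G}\frac{3\,\mathrm E[(D_g-\sigma_g)^+]}{M_{g+2}}\le\sum_{g\in\mathcal G}\frac{12C_0M_g}{\sigma_g^3}\le12\cdot13^3C_0\,\frac{m}{\sigma^3}\sum_{g\ge0}2^{-g/4}.$$
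Since $\sigma=\kappa m$, the right side is $C_1/(\kappa^3m^2)$ for an absolute constant $C_1$. ∎

### 7.3. The Gap to the Outer Bound is Tight: Proof of Theorem 4.8

Let $a=2m/(3n)\le1/3$, and let each workload be $a$ or $2a$ with equal probability. The mean is $3a/2=m/n=\rho$. The mean residual workload never exceeds $3a/2$, so the distribution is NBUE.

Take $B_i=2a$ for all $i$. The function $G$ vanishes up to time $1-2a$ and is linear on each of $[1-2a,1-a]$ and $[1-a,1]$. Moreover,
$$G(1-a)=na=2m/3\le m(1-a),\qquad G(1)=m .$$
So (1) holds, and $(1,\dots,1)\in R_{\mathrm B}$.

The total workload in a period is $m+a\xi/2$, where $\xi$ is a sum of $n$ independent random signs. The finished tasks have total workload at most $m$, and each task has workload at most $2a$. Under any policy, therefore, at least $\xi^+/4$ tasks are lost. By Hölder's inequality,
$$\mathrm E|\xi|\ge(\mathrm E\xi^2)^{3/2}/(\mathrm E\xi^4)^{1/2}\ge\sqrt{n/3}.$$
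The expected fraction of lost tasks is thus at least
$$\frac{\mathrm E|\xi|}{8n}\ge\frac1{8\sqrt{3n}}\ge\frac1{14}\sqrt{\rho/m}.$$
Every feasible $\mathbf q$ satisfies $q_i\le\mathrm E[Y_i]$ in the stationary regime, and the theorem follows. ∎
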